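\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\vs}{\mathcal{V}}
\newcommand{\es}{\mathcal{E}}
\newcommand{\gs}{\mathcal{G}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{A $\log\log P/\log P$ Law for the Error of Noisy Asynchronous\\ Bellman--Ford on Layered Graphs of Polynomial Growth}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

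\begin{abstract}
The known ultimate error bounds for the asynchronous Adaptive Bellman--Ford algorithm do not depend on the asynchrony measure $P$. We show that under independent noise the error does depend on $P$, and we find the asymptotic law. We use the single-slot buffer model of Miller, Bianchi and D\"orfler, with schedules fixed in advance. The networks are layered, with constant out-degree and polynomial growth. The noise belongs to a zero-mean, light-tailed class that includes uniform and Gaussian noise. On deep networks, the largest expected underestimate per hop is $b-(\gamma+o(1))\log\log P/\log P$ as $P\to\infty$, with explicit $b$ and $\gamma$. For out-degree two, we also show that links holding many messages can produce a larger error at the same $P$.
\end{abstract}

\section{Introduction}

Routing protocols, robot swarms and sensor networks all maintain running estimates of how far each device is from a set of targets. Let $\gs=(\vs,\es)$ be a finite directed graph with positive weights $e_{ij}$ and source set $S$. Write $d_i^*$ for the distance from $i$ to $S$, and $\Ns(i)=\{j:(i,j)\in\es\}$. In the Adaptive Bellman--Ford (ABF) algorithm, sources hold the value $0$ and every other node repeats
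\begin{equation}\label{eq:abf}
d_i\leftarrow\min_{j\in\Ns(i)}(d_j+e_{ij}).
\end{equation}

Bertsekas proved that \eqref{eq:abf} converges without a common clock \cite{Ber82,BT89}. Mo, Dasgupta and Beal bounded the error of the synchronous iteration under bounded perturbations \cite{MDB19}, and later work treats more general update laws and continuous time \cite{MDB21,MQD26}. Miller, Bianchi and D\"orfler \cite{MBD} extended the error bounds to an asynchronous model with Read, Update and Write actions, whose time windows add up to a number $P$. Their bounds are the noise amplitude times a hop count. They point out that $P$ affects only the time needed to reach these bounds \cite[Remark 4.2]{MBD}.

That conclusion concerns worst-case noise, which can stay at its extreme value forever. Independent noise behaves differently. The minimum in \eqref{eq:abf} selects favorable samples and so underestimates the distance. Two routes that share an edge may see the same sample on it or two different samples, and the schedule decides which. This suggests the following question.

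\begin{prob}\label{prob:main}
Suppose that the noise is independent with mean zero, and that the schedule is fixed without knowledge of the noise. How large can the expected steady-state underestimate per hop be, as a function of $P$?
\end{prob}

One upper bound is classical. If each node has at most $w$ outgoing edges, a union bound over routes limits the error per hop to the speed $b$ of a $w$-ary branching random walk \cite{Big76}. Baccelli and Konstantopoulos used this comparison for stochastic event graphs \cite{BK92}, and Muniraju, Tepedelenlioglu and Spanias derived bounds of the same kind for noisy max-consensus \cite{MTS19}. The union bound ignores the schedule. A natural guess for the effect of $P$ comes from branching random walks restricted to $N$ particles. They lose an amount of speed of order $(\log N)^{-2}$, as predicted by Brunet and Derrida \cite{BD97} and proved by B\'erard and Gou\'er\'e \cite{BG10}. For the model of \cite{MBD}, the corresponding guess $(\log P)^{-2}$ turns out to be wrong. We know of no earlier treatment of Problem \ref{prob:main}.

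\textbf{Contributions:} We study graphs in which every edge lies on a shortest path, with light-tailed noise that has the same law on every edge. Section \ref{sec:assume} gives the precise assumptions and defines a constant $\theta$ from the noise law and $w$.
\begin{itemize}
\item For graphs of polynomial growth and out-degree at most $w$, we bound the expected underestimate per hop under every schedule. On deep graphs, and as $P\to\infty$, the bound is
\[
b-(1+o(1))\,\frac{\log w}{2\theta}\,\frac{\log\log P}{\log P}.
\]
\item For layered graphs of out-degree exactly $w$, such as ladders and oriented grids, we construct a periodic schedule that attains both terms. This solves Problem \ref{prob:main} to second order on layered graphs of polynomial growth.
\item For $w=2$, we show that links with constant delays at most $P$ and many messages in flight can come within $O((\log P)^{-2})$ of $b$. The larger correction above is therefore due to the single-slot buffers.
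\end{itemize}
We also give an example in which race conditions alone raise the error from $O(\Dc^{1/2})$ to $\Omega(\Dc^{3/4})$, where $\Dc$ is the effective diameter.

Section \ref{sec:prelim} sets out the model, and Section \ref{sec:bounds} states the error bounds. Section \ref{sec:delay} treats links with many messages in flight. Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} lists open questions. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Asynchronous Execution}

We recall the noisy model of \cite{MBD}. Node $i$ stores an estimate $d_i$. Edge $(i,j)$ has an outbox $m_{ij}$ and an inbox $d_{ij}$, each holding one number. There are three kinds of action:
\begin{align*}
\text{Write}(i,j):&\quad m_{ij}\leftarrow d_j+\epsilon^\Ws_{ij}(t),\\
\text{Read}(i,j):&\quad d_{ij}\leftarrow m_{ij}+\epsilon^\Rs_{ij}(t),\\
\text{Update}(i):&\quad d_i\leftarrow\begin{cases}\min_{j\in\Ns(i)}\big(d_{ij}+e_{ij}+\epsilon^\Us_{ij}(t)\big)&i\notin S,\\0&i\in S.\end{cases}
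\end{align*}
A \emph{schedule} gives, for each step $t=1,2,\dots$, an ordered queue of distinct actions. The synchronous schedule performs all Updates, then all Writes, then all Reads in every step.

Let $D(t)$ list the variables $d_i,m_{ij},d_{ij}$ after step $t$, and let $D^*$ list their correct values $d_i^*,d_j^*,d_j^*$. The initial state is arbitrary. The greatest underestimate $\Delta^-(t)$ is the largest entry of $D^*-D(t)$, or $0$ if all entries are negative. The effective diameter $\Dc$ is the largest number of nodes on a shortest path to $S$.

\subsection{Assumptions}\label{sec:assume}

Fix an integer $w\ge2$ and a number $\kappa\ge1$.
\begin{itemize}
\item[\textbf{A1}] Every node can reach $S$, and $d_i^*=e_{ij}+d_j^*$ for every edge $(i,j)$.
\item[\textbf{A2}] The schedule is deterministic. Each Read, Update and Write occurs in every window of $P_\Rs$, $P_\Us\ge1$ and $P_\Ws$ consecutive steps, respectively, and $P=P_\Rs+P_\Us+P_\Ws$. As in \cite{MBD}, a window of length $0$ means that the action occurs in every step, in its synchronous position.
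\item[\textbf{A3}] Every out-degree is at most $w$. For every node $i$ and $r\ge1$, the paths from $i$ with at most $r$ edges use at most $\kappa r^\kappa$ distinct edges in total.
\item[\textbf{A4}] The noise variables are independent, with mean zero and finite exponential moments of all orders. Their laws depend only on the kind of action. With $\xi=-(\epsilon^\Ws+\epsilon^\Rs+\epsilon^\Us)$ and $\Lambda(\lambda)=\log\E e^{\lambda\xi}$, there is $\theta>0$ such that
\[
\theta\Lambda'(\theta)-\Lambda(\theta)=\log w.
\]
\end{itemize}
Under A1 the graph is acyclic, and its paths have at most $\Dc-1$ edges. The second part of A3 is what we mean by polynomial growth. The number $\theta$ in A4 exists whenever $\xi$ has no atoms. One or two of the three noises may be zero.

\begin{rmk}
Assumption A1 says that $\gs$ is its own true constraining graph in the sense of \cite{MDB19,MBD}. A general graph in which every node reaches $S$ reduces to this case when the noise is bounded by a sufficiently small $\bar\epsilon$, depending on the graph. Indeed, by \cite[Theorem 4.1]{MBD}, all errors are $O(|\vs|\bar\epsilon)$ after a finite time. From then on, an edge with $e_{ij}+d_j^*>d_i^*$ never attains the minimum in an Update.
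\end{rmk}

\section{Steady-State Error Bounds}\label{sec:bounds}

\subsection{Some Definitions}

Our bounds are expressed through
\begin{equation}\label{eq:bg}
b=\Lambda'(\theta)=\frac{\Lambda(\theta)+\log w}{\theta}>0,\qquad
g(P)=\frac{\log w}{2\theta}\,\frac{\log\log P}{\log P}.
\end{equation}

\begin{defn}
A graph satisfying A1 is \emph{$w$-layered} if $\vs$ is partitioned into layers $\vs_0=S,\vs_1,\dots,\vs_{\Dc-1}$, and each node of $\vs_\ell$ with $\ell\ge1$ has exactly $w$ outgoing edges, all ending in $\vs_{\ell-1}$.
\end{defn}

Below, $P_0$ denotes a threshold that depends only on $w$, $\kappa$, the noise laws and a tolerance $\eta$. In particular, it does not depend on the size of the graph or on the schedule.

\subsection{Upper and Lower Bounds}

The first theorem holds for all schedules, including all orders of the actions within a step.

\begin{thm}\label{thm:upper}
Assume A1--A4, let $\eta\in(0,1)$, and put $b_P=b-(1-\eta)g(P)$. If $P\ge P_0$ and $t>3P\Dc$, then every entry $X$ of $D^*-D(t)$ satisfies
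\begin{equation}\label{eq:upper}
\E e^{\theta X}\le(\log P)\,e^{\theta b_P(\Dc-1)}.
\end{equation}
Consequently, with
\[
B=b_P(\Dc-1)+\theta^{-1}\log\big((|\vs|+2|\es|)\log P\big),
\]
we have $\E\Delta^-(t)\le B$ and $\Pr(\Delta^-(t)\ge B+x)\le e^{-\theta x}$ for all $x\ge0$.
\end{thm}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

The matching lower bound requires only the Reads to be slow.

\begin{thm}\label{thm:lower}
Let $\gs$ be $w$-layered, assume A4, and let $\eta\in(0,1)$. If $P\ge P_0$, there is a periodic schedule satisfying A2 with $(P_\Rs,P_\Us,P_\Ws)=(P-1,1,0)$ such that, for all $i\in\vs_{\Dc-1}$ and $t>3P\Dc$,
\[
\E[d_i^*-d_i(t)]\ge\big(b-(1+\eta)g(P)\big)(\Dc-1)-\log^2P.
\]
\end{thm}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

\begin{cor}\label{cor:law}
Assume A4. Uniformly over $w$-layered graphs that satisfy A3 and have $\Dc\ge\log^3P$, as $P\to\infty$,
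\begin{equation}\label{eq:law}
\sup\ \limsup_{t\to\infty}\ \max_{i\in\vs}\frac{\E[d_i^*-d_i(t)]}{\Dc-1}
=b-(1+o(1))\,\frac{\log w}{2\theta}\,\frac{\log\log P}{\log P},
\end{equation}
where the supremum is over schedules satisfying A2 with asynchrony measure $P$.
\end{cor}
\begin{proof}
Apply Jensen's inequality to \eqref{eq:upper} and compare with Theorem \ref{thm:lower}. After division by $\Dc-1$, the additive terms are $O(1/\log P)=o(g(P))$. Finally, $\eta$ is arbitrary.
\end{proof}

Both terms in \eqref{eq:law} depend on the graph only through $w$. Some growth condition is necessary: on a $w$-ary tree whose leaves are the sources, the synchronous error per hop at the root already tends to $b$ \cite{Big76}.

\begin{rmk}[Informal explanation]
Trace an estimate back toward the sources. The routes see independent noise as long as they use different time steps. With single-slot buffers, keeping them apart requires the time scale to shrink by a factor $w$ at each hop. This can continue for about $k=\log_wP$ hops, and then the routes must merge. A route survives a merge only if its centered noise sum ends near its running maximum, which has probability about $k^{-1/2}$ under the relevant tilted law. The loss is $(2\theta)^{-1}\log k$ in every $k$ hops, which is asymptotically $g(P)$ per hop.
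\end{rmk}

\section{Links with Many Messages in Flight}\label{sec:delay}

The partially asynchronous model of \cite{BT89} lets a link carry many messages at once. It includes the iteration
\begin{equation}\label{eq:delay}
d_i(t)=\min_{j\in\Ns(i)}\big(d_j(t-\tau_{ij})+e_{ij}-\xi_{ij}(t)\big),\qquad i\notin S,
\end{equation}
where the delays $\tau_{ij}$ are constant and the sources hold $0$. We take the $\xi_{ij}(t)$ to be independent copies of $\xi$. Messages in \eqref{eq:delay} arrive in order, as they do in \cite{MBD}.

\begin{prop}\label{prop:delay}
Assume A4 with $w=2$. There is a constant $C$, depending only on the noise, such that the following holds for all large $P$. For every $2$-layered graph and every $i\in\vs_{\Dc-1}$, there are delays $\tau_{ij}\in\{1,\dots,P\}$ for which \eqref{eq:delay} satisfies, for all large $t$,
\[
\E[d_i^*-d_i(t)]\ge\Big(b-\frac{C}{\log^2P}\Big)(\Dc-1)-CP^{1/4}.
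\]
\end{prop}
\begin{proof}See Appendix \ref{app:delay}, which deduces this from \cite{BG10}.\end{proof}

Since $(\log P)^{-2}=o(g(P))$, bounded delays and in-order delivery do not suffice for Theorem \ref{thm:upper}.

\section{Examples}\label{sec:examples}

\begin{exmp}[Ladders and grids]
Take unit weights. The ladder with $w$ nodes per layer and all edges between consecutive layers is $w$-layered. So is the grid $\{x\in\mathbb Z_{\ge0}^w:\|x\|_1\le\Dc-1\}$, with edges that increase one coordinate by $1$ and sources at $\|x\|_1=\Dc-1$. Both satisfy A3 with $\kappa$ depending only on $w$.

If $\xi$ is Gaussian with variance $\sigma^2$, then $\theta=\sqrt{2\log w}/\sigma$, and the right side of \eqref{eq:law} is
\[
\sigma\sqrt{2\log w}\,\Big(1-(1+o(1))\frac{\log\log P}{4\log P}\Big).
\]
If $w=2$ and $\xi$ is uniform on $[-\bar\epsilon,\bar\epsilon]$ with $\bar\epsilon<1$, then $b\approx0.630\,\bar\epsilon$ and $(\log w)/(2\theta)\approx0.132\,\bar\epsilon$. The worst-case bound of \cite{MBD} is $\bar\epsilon$ per hop.
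\end{exmp}

\begin{exmp}[Race conditions]
Fix $q\ge3$ and unit weights, and let $a_0$ be the source. For $r=1,\dots,q$, join $a_r$ to a node $c_r$ by two disjoint two-edge paths, and join $c_r$ to $a_{r-1}$ by one path of $q-2$ edges. Then $\Dc=q^2+1$. Let the Update noises be independent and uniform on $\{-\sigma,\sigma\}$, with $\sigma<1$ and no other noise. The following direct calculation does not use A4.

Under the synchronous schedule, all routes from $a_q$ see the same samples on the $q(q-2)$ shared edges. The other edges contribute at most $2\sigma q$ in absolute value. Thus $\E|d_{a_q}(t)-d^*_{a_q}|\le3\sigma q$ for large $t$.

Now, on one edge out of each $a_r$, move the Read just ahead of its Write. Every action still occurs in every step, but this edge has one more step of delay. The two routes from $a_r$ to $a_{r-1}$ then see disjoint samples. The smaller of their two noise sums has mean $-\sigma q\binom{2q}{q}4^{-q}\le-\sigma\sqrt q/2$. Choosing the better route at each stage gives $\E[d^*_{a_q}-d_{a_q}(t)]\ge\sigma q^{3/2}/2$. Reordering the queue has raised the error from $O(\sigma\Dc^{1/2})$ to $\Omega(\sigma\Dc^{3/4})$.
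\end{exmp}

\section{Conclusion}\label{sec:conclusion}

Under independent noise, asynchrony affects the accuracy of ABF as well as its convergence time. On deep $w$-layered graphs of polynomial growth, the worst expected underestimate per hop approaches the branching random walk speed at the rate $\log\log P/\log P$, with an explicit constant.

The law is asymptotic, and our proofs give no useful value of $P_0$. Sharp bounds for small $P$ remain open. So do the corresponding laws for unequal out-degrees, for edge-dependent noise, and for schedules that react to the transmitted values.

\appendix

\section{Definitions}\label{app:defn}

Positive constants $c,C$, and the meaning of ``large'', depend only on $w,\kappa,\eta$ and the noise laws.

\paragraph{The event graph.}
An \emph{event} $v$ is an executed Update, and $t(v)$ is its time step. Let $v$ be an event of a node $i\notin S$ with $t(v)>3P$, and let $j\in\Ns(i)$. Take the last Read$(i,j)$ before $v$, the last Write$(i,j)$ before that Read, and the last event $u$ of $j$ before that Write. By A2 these exist, and $0\le t(v)-t(u)\le3P$. Draw an \emph{arc} $a$ from $v$ to $u$. The resulting graph depends on the schedule but not on the noise.

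Let $\xi(a)$ be minus the sum of the noises of this Write, this Read, and the Update $v$ on edge $(i,j)$. The \emph{gain} and the \emph{scale} of $a$ are
\[
Y(a)=\theta(\xi(a)-b),\qquad s(a)=\log_w\big(1+t(v)-t(u)\big).
\]
For a path $\pi$ of arcs, $|\pi|$ is its length and $Y(\pi)$ is its total gain. Let $U(v)$ be the value of $d_i^*-d_i$ produced by $v$. By A1, $U(v)$ is the maximum of $\xi(a)+U(u)$ over the arcs $a=(v,u)$. If $t(v)>3P(\Dc-1)$, iterating this identity gives
\begin{equation}\label{eq:rep}
\theta U(v)=\max_\pi\big(Y(\pi)+\theta b|\pi|\big),
\end{equation}
where $\pi$ runs over the paths from $v$ to events of sources.

Different arcs may share a Read or Write noise. However, all noise on a path from $v$ to $u$ is drawn after $u$ and no later than $v$ in the order of execution. This has two consequences that we use throughout. First, the gains along one path are i.i.d. Second, if $v_0,v_1,v_2,\dots$ lie in this order on a path, then the families of paths from $v_0$ to $v_1$, from $v_1$ to $v_2$, and so on, use disjoint sets of noise variables.

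\paragraph{Tilting.}
By \eqref{eq:bg}, $\E e^{Y(a)}=1/w$. Since there are at most $w^r$ paths of length $r$ from an event,
\begin{equation}\label{eq:one}
\E\sum_{\pi\text{ from }v,\ |\pi|=r}e^{Y(\pi)}\le1.
\end{equation}
Let $\Q_\pi$ be the probability measure with density $w^{|\pi|}e^{Y(\pi)}$. Under $\Q_\pi$ the noise variables remain independent, and the gains along $\pi$ are i.i.d.\ with mean $0$ and variance $\theta^2\Lambda''(\theta)\in(0,\infty)$. We write $(T_r)$ for a random walk with these steps and $T_0=0$, and $\Q$ for its law.

\paragraph{Quoted estimates.}
We use the ballot bound \cite[Eq.~(3.4)]{Mal16} and the gambler's ruin bound \cite[Section 5.1]{LL10}: for $h,x,n\ge1$,
\begin{align}
\Q(T_r\ge-h\text{ for all }r\le n)&\le Ch/\sqrt n,\label{eq:ballot}\\
\Q(T\text{ first leaves }[-x,1]\text{ downward})&\ge c/x.\label{eq:ruin}
\end{align}
Let $H_n$ be the largest gain of a leaf in a $w$-ary tree of depth $n$ whose edges carry independent copies of $\theta(\xi-b)$. By A4 and the normalization above, this branching random walk meets the hypotheses of \cite[Theorem 4.1]{Mal16}, which gives
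\begin{equation}\label{eq:tail}
\Pr\big(H_n\ge y-\tfrac32\log n\big)\ge c(1+y)e^{-y},\qquad0\le y\le\sqrt n.
\end{equation}

\section{Proof of Theorem \ref{thm:upper}: Upper Bound for All Schedules}\label{app:upper}

The capacity of the buffers enters through the following lemma.

\begin{lem}\label{lem:count}
Fix an event $v$, an integer $r\ge1$ and numbers $\sigma,x\ge0$. Consider the paths of length $r$ from $v$ whose scales are all at most $\sigma$ and whose last scale is at least $\sigma-x$. They have at most $6\kappa r^{\kappa+1}w^x$ distinct endpoints.
\end{lem}
\begin{proof}
All these paths lie in one interval of at most $rw^\sigma$ time steps. By A3 there are at most $\kappa r^\kappa$ choices for the edge $(i,j)$ of the last arc. Fix one, and put $\delta=w^{\sigma-x}$. If $\delta<2$, there are at most $rw^\sigma\le2rw^x$ endpoints, because $j$ Updates at most once per step.

Suppose that $\delta\ge2$, and let $(u',u)$ be the last arc of such a path. At the start of each step $\tau$ with $t(u)<\tau\le t(u')$, one of $d_j,m_{ij},d_{ij}$ holds the value computed at $u$ or a noisy copy of it. There are at least $\delta-1\ge\delta/2$ such steps. At any instant, the three buffers hold values from at most three events of $j$. Hence there are at most $3rw^\sigma/(\delta/2)=6rw^x$ endpoints.
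\end{proof}

Let $M_r(v,u)$ be the largest gain of a path of length $r$ from $v$ to $u$, or $-\infty$ if there is none. Put
\[
Z_r(v)=\E\sum_ue^{M_r(v,u)}.
\]
Summing over the endpoints of a block in this way is a standard device for directed polymers; see \cite{CV06}. By \eqref{eq:one}, $Z_r(v)\le1$. The main step is to improve this bound once $r$ is slightly larger than $\log_wP$.

\begin{lem}\label{lem:block}
Let $0<\eta<1/4$, $k=\log_w(4P)$ and $n=\lceil(1+4\eta)k\rceil$. For large $P$, every event $v$ satisfies $Z_n(v)\le k^{-1/2}\log^3k$.
\end{lem}
\begin{proof}
For each kind of noise that is not identically zero, fix a threshold such that the noise exceeds it with probability strictly between $0$ and $1$. The same is then true under the tilted law. Let $\beta\in(0,1)$ be the least probability of either side of a threshold, over these kinds and both laws. Set
\[
h=(\kappa+6)\log k,\qquad
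J=\Big\lfloor\frac{\log k}{12\log(1/\beta)}\Big\rfloor,\qquad
\mu=\lceil\log^3k\rceil,\qquad L=\frac{\eta k}{4\mu}.
\]
For a path $\pi=(a_1,\dots,a_n)$ from $v$, write $s_p=s(a_p)\in[0,k]$, and denote the segment $(a_{p+1},\dots,a_q)$ by $(p,q]$. A segment is \emph{peaked} if its last scale is at least each of its other scales. The path is \emph{admissible} if all its peaked segments have gain at least $-h$. It is \emph{optimal} if it attains $M_n(v,u)$ at its endpoint $u$. Choose an optimal path $\pi_u$ for each endpoint $u$.

\smallskip\emph{Step 1: inadmissible paths.}
The peaked segments of a given length $r\le n$ from a given event have at most $Ck^{\kappa+2}$ endpoints. To see this, apply Lemma \ref{lem:count} with $x=1$ and $\sigma=0,1,\dots,\lceil k\rceil$.

If $\pi_u$ is inadmissible, remove a peaked segment $(p,q]$ of gain less than $-h$. This leaves a prefix $\pi'$ and a suffix $\pi''$ with $e^{Y(\pi_u)}\le e^{-h}e^{Y(\pi')}e^{Y(\pi'')}$. The suffix, together with its starting event, determines $u$. Now sum over $p,q$, over the prefix, over the at most $Ck^{\kappa+2}$ starting events of the suffix, and over the suffix. For each fixed choice, the prefix and suffix have independent gains. By \eqref{eq:one}, the inadmissible $\pi_u$ therefore contribute at most $Cn^2k^{\kappa+2}e^{-h}\le1/k$ to $Z_n(v)$. It follows that
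\begin{equation}\label{eq:split}
Z_n(v)\le\frac1k+\sum_\pi w^{-n}\,\Q_\pi(\pi\text{ is admissible and optimal}).
\end{equation}
We cover the paths in this sum by three deterministic classes, and use $\sum_\pi w^{-n}\le1$.

\smallskip\emph{Step 2: paths with long peaked segments.}
Let $p_1<\dots<p_N=n$ be the indices $p$ such that $s_p>s_q$ for all $q>p$, and put $p_0=0$. Call the segments $(p_{l-1},p_l]$ \emph{pieces}. The index $p_l$ is the last maximizer of the scale on $(p_{l-1},n]$. Hence every final segment of a piece is peaked. Reading each piece backward and applying \eqref{eq:ballot} gives
\[
\Q_\pi(\pi\text{ is admissible})\le\prod_{l=1}^N\min\Big\{1,\frac{Ch}{\sqrt{p_l-p_{l-1}}}\Big\}.
\]
Call a piece \emph{long} if its length exceeds $\mu$. For large $k$, each long piece contributes a factor of at most $1/e$. The first class consists of the paths that have at least $\log k$ long pieces, or a piece of length at least $k/\log^2k$. This class contributes at most $Ck^{-1/2}\log^2k$ to \eqref{eq:split}.

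\smallskip\emph{Step 3: structure of the remaining paths.}
Let $\pi$ be outside the first class. Its long pieces cover at most $k/\log k$ arcs. Discard them, and also discard the first piece. At most $1+\log k$ runs of consecutive pieces remain. Group the pieces in each run into segments of length between $\mu$ and $2\mu$, leaving fewer than $\mu$ arcs of the run unused.

The resulting segments $(p,q]$ are disjoint and cover $n-o(k)$ arcs. In each of them all scales are at most $s_p$. The drops $s_p-s_q$ are positive and sum to at most $k$, since $s_{p_l}$ decreases with $l$. Call such a segment \emph{slow} if $s_p-s_q\le(1-\eta)(q-p)$. The other segments cover at most $k/(1-\eta)\le(1+2\eta)k$ arcs. So the slow segments cover at least $\eta k$ arcs, and there are at least $2L$ of them.

A \emph{window} is a segment of length $J$. It is \emph{flat} if its largest scale exceeds its last scale by at most $(1-\eta/2)J$. We claim that each slow segment $(p,q]$ contains a flat window whose last scale is at least $s_q$, and hence at least $s_p-2\mu$.

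Suppose not. Start at index $q$. While the current index is at least $p+J$, move to an index of largest scale in the window that ends there. The current scale is always at least $s_q$, so none of these windows is flat. Each move thus lowers the index by less than $J$ and raises the scale by more than $(1-\eta/2)J$. There are at least $\lfloor(q-p)/J\rfloor$ moves. Since $J=o(\mu)$, we obtain
\[
s_p-s_q\ge(1-\eta/2)(q-p-J)>(1-\eta)(q-p),
\]
which contradicts slowness and proves the claim.

A \emph{twin} of a window is a different path of length $J$ with the same two endpoints. Call an index $p\ge1$ \emph{rare} if the next $2\mu$ arcs, or as many of them as exist, contain a flat window that has no twin, has all scales at most $s_p$, and has last scale at least $s_p-2\mu$. By the claim, each slow segment $(p,q]$ either has $p$ rare or contains a window with a twin. Therefore $\pi$ has at least $L$ rare indices (the second class) or at least $L$ disjoint windows with twins (the third class).

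\smallskip\emph{Step 4: paths with many rare indices.}
Consider a random path from $v$ that takes each outgoing arc with probability $1/w$, stops with the remaining probability, and has at most $n$ arcs. It equals a given $\pi$ of length $n$ with probability $w^{-n}$.

Fix $p$, and condition on the first $p'\ge p$ arcs. A window without a twin is determined by its endpoints. If the next $J$ arcs form a window that makes $p$ rare, the ceiling $\sigma$ of its largest scale has at most $2\mu+2$ possible values. Lemma \ref{lem:count} with $x=1+(1-\eta/2)J$ bounds the probability of such a window by
\[
(2\mu+2)\cdot6\kappa J^{\kappa+1}w^{1+(1-\eta/2)J}\cdot w^{-J}.
\]
There are at most $2\mu$ relevant values of $p'$, and $J\ge c\log k$. Thus there is a constant $\alpha>0$ such that, given the first $p$ arcs, $p$ is rare with probability at most $k^{-\alpha}$.

Whether $p$ is rare is decided by the first $p+2\mu$ arcs. So any $f$ fixed indices spaced at least $2\mu$ apart are all rare with probability at most $k^{-\alpha f}$. A path in the second class has $f=\lceil L/(2\mu)\rceil$ rare indices that are congruent modulo $2\mu$. Since $n/f=O(\mu^2)$, this class contributes at most
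\[
\binom nfk^{-\alpha f}\le\big(enk^{-\alpha}/f\big)^f\le1/k.
\]

\smallskip\emph{Step 5: paths with many twins.}
This step is a local modification argument in the spirit of \cite{BK93}. Fix a window of $\pi$ and one of its twins. Each uses $J$ noise variables of each kind, so they have equally many unshared variables of each kind. This number is positive, because the two paths leave some event along different edges and $\gs$ is acyclic.

Suppose that, for each nonzero kind of noise, the unshared variables of the window exceed the threshold and those of the twin do not. Then the twin has strictly larger gain, and $\pi$ is not optimal. This event involves at most $6J$ variables, so its $\Q_\pi$-probability is at least $\beta^{6J}\ge k^{-1/2}$. By Appendix \ref{app:defn}, these events are independent for disjoint windows. The third class therefore contributes at most $\exp(-Lk^{-1/2})\le1/k$.

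Adding the contributions in \eqref{eq:split} gives $Z_n(v)\le Ck^{-1/2}\log^2k+3/k$, which proves the lemma.
\end{proof}

We now prove Theorem \ref{thm:upper}. Apply Lemma \ref{lem:block} with $\eta/4$ in place of $\eta$, and put $z=k^{-1/2}\log^3k$. Splitting a path at an intermediate event and using independence gives $Z_{r+r'}(v)\le Z_r(v)\sup_uZ_{r'}(u)$. Hence $Z_r(v)\le z^{\lfloor r/n\rfloor}\le\sqrt k\,z^{r/n}$. For large $P$, we also have $b_P\ge b/2$ and
\[
\frac{\log(1/z)}{\theta n}=\frac{1+o(1)}{1+\eta}\,g(P)\ge(1-\eta)g(P).
\]
If $t(v)>3P(\Dc-1)$, then \eqref{eq:rep} yields
\[
\E e^{\theta U(v)}\le\sum_{r=0}^{\Dc-1}e^{\theta br}Z_r(v)\le\sqrt k\sum_{r=0}^{\Dc-1}e^{\theta b_Pr}\le C\sqrt k\,e^{\theta b_P(\Dc-1)}.
\]
For $t>3P\Dc$, each entry of $D^*-D(t)$ equals $U(v)$ for a fixed such event, minus at most two later noise variables. These are independent of $U(v)$ and change only $C$. Since $C\sqrt k\le\log P$ for large $P$, we obtain \eqref{eq:upper}.

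The entries belonging to the estimates of sources are zero, so $e^{\theta\Delta^-(t)}$ is at most the sum of $e^{\theta X}$ over all $|\vs|+2|\es|$ entries. Thus $\E e^{\theta\Delta^-(t)}\le e^{\theta B}$. The inequalities of Jensen and Markov complete the proof.\qed

\section{Proof of Theorem \ref{thm:lower}: An Asymptotically Worst Schedule}\label{app:lower}

In this appendix, set
\[
k=\lfloor\log_w(P-1)\rfloor,\quad R=\lfloor\log k\rfloor,\quad f_0=\lfloor k/\log k\rfloor,\quad n=k-2f_0.
\]
Repeatedly opening a tree of depth $n$ and merging its leaves would lose about $\frac32\log k$ per round, the typical value of $-H_n$. We reduce the loss to $\frac12\log k$ by running many sequences of $R$ rounds at disjoint times and selecting the best sequence. The first two lemmas supply the estimates for this.

\begin{lem}\label{lem:rounds}
Let $X_1,\dots,X_R$ be independent copies of $H_n+Y$, where $Y$ is an independent copy of $\theta(\xi-b)$. There are numbers $x=(1+o(1))\sqrt k/\log^2k$ and $K=(\frac12+o(1))R\log k$ such that
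\[
\Pr(X_1+\dots+X_R\ge x-K)\ge e^{-x}.
\]
\end{lem}
\begin{proof}
Put $y=\sqrt k/\log^3k$, and fix $y_0$ with $\Pr(Y\ge-y_0)\ge1/2$. For large $k$ and $0\le u\le y$, estimate \eqref{eq:tail} gives
\[
\Pr\big(X_1+\tfrac32\log k+y_0-y\ge u\big)\ge cye^{-y}e^{-u}.
\]
Let $W_1,\dots,W_R$ be independent standard exponential variables. The shifted variable above stochastically dominates one that is distributed as $\min(W_1,y)$ with probability $cye^{-y}$ and equals $-\infty$ otherwise. Moreover,
\[
\Pr\Big(\sum_r\min(W_r,y)\ge y\Big)=\Pr\Big(\sum_rW_r\ge y\Big)\ge\frac{e^{-y}y^{R-1}}{(R-1)!}.
\]
Hence $\sum_rX_r\ge(R+1)y-R(\frac32\log k+y_0)$ with probability at least
\[
e^{-x}:=(cye^{-y})^Re^{-y}y^{R-1}R^{-R}.
\]
Since $y^2=k/\log^6k$, we have $x=(R+1)y-R\log k+O(R\log\log k)$. The stated threshold is therefore $x-\frac12R\log k+O(R\log\log k)$.
\end{proof}

The next lemma uses the standard second moment method with a barrier; compare \cite{Mal16}.

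\begin{lem}\label{lem:seeds}
Let $x$ be as in Lemma \ref{lem:rounds}. For large $k$ there is a deterministic depth $f\le f_0$ with the following property. With probability at least $k^{-6}/4$, the $w$-ary tree with independent gains has at least $e^xk^{-2}/2$ nodes at depth $f$ whose gain is at least $-x-3\log k$.
\end{lem}
\begin{proof}
Let $\tau$ be the exit time of $T$ from $[-x,1]$. By the central limit theorem, the walk exits within $\lceil x^2\rceil$ steps with probability at least $c$, from any starting point in the interval. So $\Q(\tau>f_0)\le e^{-c\log^3k}$. Also, $\Q(T_1<-3\log k)\le wk^{-3}$ by the definition of the tilt. Together with \eqref{eq:ruin}, these bounds give
\[
\Q(\tau\le f_0,\ -x-3\log k\le T_\tau<-x)\ge c/x.
\]
For some $f\le f_0$, the event $A=\{\tau=f,\ -x-3\log k\le T_f<-x\}$ thus has probability at least $k^{-2}$.

Let $F$ count the nodes at depth $f$ whose sequence of partial gains lies in $A$. Undoing the tilt gives $\E F=\E_\Q[e^{-T_f};A]\ge e^xk^{-2}$. Condition on the gains along the path to one counted node. Each of its $f$ proper ancestors has gain at most $1$. By \eqref{eq:one} and Markov's inequality, the expected number of counted nodes that branch off at a given ancestor is at most $e^{1+x}k^3$. Hence
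\[
\E F^2\le(1+fe^{1+x}k^3)\,\E F\le k^4e^x\,\E F.
\]
The Paley--Zygmund inequality gives $\Pr(F\ge\E F/2)\ge k^{-6}/4$.
\end{proof}

\paragraph{The schedule.}
In each step, perform all Updates, then all Writes, then the Reads specified below. An Update at time $t$ then uses, on each edge, the estimate computed at the last Read time $t'\le t-1$.

Label the outgoing edges of each non-source node by $0,\dots,w-1$. Give each layer $\ell$ an integer offset $o_\ell$, starting with $o_{\Dc-1}=0$. The \emph{address} of an event of layer $\ell$ at time $t$ is $o_\ell-t$. We use two types of layer.
\begin{itemize}
\item \emph{Split of order $p\ge1$.} Set $o_{\ell-1}=o_\ell-1$. Read the edges with label $\lambda$ at the times $t'$ with $o_{\ell-1}-t'\equiv\lambda w^{p-1}\pmod{w^p}$. From an address $\nu$ divisible by $w^p$, the arc with label $\lambda$ leads to address $\nu+\lambda w^{p-1}$.
\item \emph{Merge of order $p$.} Set $o_{\ell-1}=o_\ell-w^p$. Read all edges at the times $t'$ with $o_{\ell-1}-t'\equiv0\pmod{w^p}$. From any address $\nu$, every arc leads to address $w^p\lfloor\nu/w^p\rfloor$.
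\end{itemize}
To check these rules, note that $t'\le t-1$ means that the new address is at least $\nu$ in a split, and at least $\nu-w^p+1$ in a merge. The last Read time gives the least such address in the prescribed residue class.

Put $f_1=\lceil9\log_wk\rceil$, and take $f$ from Lemma \ref{lem:seeds}. An \emph{epoch} consists of the following layers, listed toward the sources:
\begin{enumerate}
\item a merge of order $k$;
\item splits of orders $n+f+f_1,\ n+f+f_1-1,\ \dots,\ n+1$;
\item $R$ rounds, each made of splits of orders $n,n-1,\dots,1$ followed by a merge of order $n$.
\end{enumerate}
An epoch has $(1+o(1))Rk$ layers. Fill the graph with epochs, starting at layer $\Dc-1$. In the leftover layers, Read in every step. For large $k$ all orders are at most $k$. The schedule is therefore periodic with period $w^k\le P-1$, and it satisfies A2 with the stated windows.

\paragraph{The gain of an epoch.}
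Fix an event at the top of an epoch, and follow the arc with label $0$ through the first merge. The noise of any arc is drawn at the times of its two endpoints. Thus arcs of one layer use disjoint noise if both their starting addresses and their ending addresses differ. Arcs of different layers always use disjoint noise.

Each split writes its label into a new base-$w$ digit of the address. Part 2 of the epoch is therefore a $w$-ary tree with independent gains, whose leaves have distinct addresses divisible by $w^n$. Starting from a leaf with address $\nu$, the splits of one round form another such tree with addresses in $[\nu,\nu+w^n)$, and the merge returns to address $\nu$. In each round, follow the best path through the splits and then the arc with label $0$. The gains of the $R$ rounds have the law of $X_1,\dots,X_R$. They are independent of part 2, and are independent for different leaves because the address intervals are disjoint.

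Consider one of the $w^{f_1}\ge k^9$ events reached after the first $f_1$ splits. By Lemmas \ref{lem:rounds} and \ref{lem:seeds}, it has a continuation through the epoch with gain at least $-K-3\log k$, with probability at least
\[
\tfrac14k^{-6}\big(1-e^{-k^{-2}/2}\big)\ge k^{-8}/16.
\]
These trials are independent, so they all fail with probability at most $e^{-k/16}$. By an exponential moment bound and a union bound, the initial $1+f_1$ arcs have gain at least $-C\log k$ for all trials, except with probability $k^{-4}$.

The best gain $G$ across the epoch thus satisfies $\Pr(G<-K-C\log k)\le2k^{-4}$. It is also at least the gain of one fixed path, whose $L^2$ norm is $O(k\log k)$. Applying the Cauchy--Schwarz inequality on the exceptional event gives
\[
\E G\ge-K-C\log k-1=-(\tfrac12+o(1))R\log k.
\]

\paragraph{Joining the epochs.}
Start at the Update of $i\in\vs_{\Dc-1}$ at time $t>3P\Dc$, and follow a best path through each epoch in turn. The starting event of an epoch is independent of the noise in that epoch. So the expected gain per layer of a complete epoch is at least
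\[
-(\tfrac12+o(1))\frac{\log k}{k}=-(1+o(1))\,\theta g(P).
\]
In the leftover layers, follow label $0$. This has expected gain at least $-Ck\log k\ge-\theta\log^2P$. The theorem now follows from \eqref{eq:rep}.\qed

\section{Proof of Proposition \ref{prop:delay}: Many Messages in Flight}\label{app:delay}

We use the following result. Start $N$ particles at $0$. In each generation, replace every particle by two children displaced by independent copies of $\xi$, and keep the $N$ highest. By \cite[Theorem 1]{BG10}, this system has speed $v_N\ge b-C/\log^2N$. By subadditivity \cite[proof of Proposition 2]{BG10}, its expected maximum after $r$ generations is at least $rv_N$.

Let $N=2^f$ be the largest power of two not exceeding $P^{1/4}$. On a binary tree with independent increments $\xi$, perform the following search. Expand $f$ levels completely. Then run the selection above for $N$ further levels, ranking nodes only by the increments after level $f$, and output the best path. The first $f$ increments are independent of the selection and have mean zero. The output therefore has expected sum at least $Nv_N$.

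In $\gs$, label the two edges out of each non-source node by $0$ and $1$. Give all edges with the same layer and label a common delay, chosen independently and uniformly from $\{1,\dots,P\}$. Two distinct label sequences of equal length then have equal total delay with probability at most $1/P$. The tree search is independent of the delays and examines at most $2N$ nodes per level. Hence the probability that two examined nodes of one level have equal total delay is at most
\[
(N+f)(2N)^2/P\le8/N.
\]

Run the same search backward from an update in \eqref{eq:delay}. Until such a coincidence occurs, it meets only fresh noise variables. The two searches can thus be coupled to agree with probability at least $1-8/N$. Each output is bounded in absolute value by the maximum of $2^{N+f}$ absolute sums of $N+f$ independent copies of $\xi$. By A4 this maximum has $L^2$ norm $O(N)$. By the Cauchy--Schwarz inequality, the search in the network has expected sum per hop at least
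\[
\frac{Nv_N-C\sqrt N}{N+f}\ge b-\frac{C}{\log^2P}.
\]

Starting from $i$, repeat the search over consecutive blocks of $N+f$ layers. Different blocks use independent delays and noise. In the fewer than $2N$ leftover layers, follow label $0$, which has mean increment zero. This proves the stated inequality on average over the delays, and hence for some fixed choice of them. For fixed delays, the expectation is the same for all large $t$.\qed

\end{document}
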